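# Two Neurons Are as Good as o(N): The Exact Limit of Synapse Inference under Hidden Common Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural recordings reach a vanishing fraction of a circuit. When weights are of order $N^{-1/2}$, the lagged correlation that hidden neurons induce between two cells is of the same order as the effect of the synapse joining them. We determine exactly how much can still be learned about that synapse. The model is a first-order Markov network of $N$ noisy neurons with Gaussian weights, a general nonlinearity and any coupling strength, recorded for $\alpha N$ time steps in long trials. We derive the minimum mean-square error in closed form. A lagged covariance of the two cells attains it, and no estimator does better even if it records $o(N)$ neurons and knows every weight onto every other cell. A single number, the Cramér–Rao gap of the neuron, separates two regimes. When the gap is positive, the error decays like $1/\alpha$, and a model-free statistic recovers the graph among the recorded cells. When it is zero, as in Gaussian autoregressions and the kinetic Ising model, an explicit error floor remains for every $\alpha$.

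## 1 Introduction

Causal functional connectivity aims to tell which recorded neurons act directly on which others. Its main obstacle is common input from the neurons that were not recorded.

Biswas, Sripada, Mukherjee and Abbasi-Asl [1] proposed CITS, a nonparametric method based on lagged conditional independence, and applied it to 68 neurons of the mouse brain. Their Corollary 1 states that the lagged graph can be recovered despite latent variables when the dynamics is first-order Markov, there are no concurrent effects, and the observed marginal is faithful to the induced graph. The supporting argument is that latent variables then create only same-time dependence. However, hidden neurons drive one another. A hidden cell can reach one recorded cell in one step and another in two, which creates lagged dependence. The hypothesis on the marginal must therefore assume this confounding away, and the question of what can be recovered from a recurrent circuit remains open.

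We answer it for large random recurrent networks. Mean-field calculations predict that standard estimates are distorted at leading order in such networks [2, 3]. They do not say whether the information is lost or merely missed by those estimates. Earlier work is reviewed in **Supplementary S1**.

The answer comes from an asymmetry. Hidden neurons are correlated with the *input* of a presynaptic cell, whereas a synapse transmits its *output*. The two can be separated precisely when the output is not proportional to the best estimate of the input from the recorded state. We turn this observation into an exact error formula, a matching lower bound over all estimators, and a graph recovery algorithm that needs no model of the neuron.

## 2 Synapse Inference in Sparsely Recorded Networks

### 2.1 Markovian Network Model

A neuron with input $h\in\mathbb R$ draws its state $x$ from a positive density $k(x\mid h)$ on a standard Borel space and emits the output $\varphi(x)$. The weights $J_{ij}$ are independent $\mathcal N(0,1/N)$ variables. A **trial** starts from an independent $H(0)\sim\mathcal N(0,\mathrm{Id}_N)$ and evolves up to time $\ell$ by

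$$X_i(t)\sim k(\cdot\mid H_i(t))\ \text{ independently over } i,\qquad \Phi(t)=\varphi(X(t)),\qquad H(t+1)=J\Phi(t).\tag{1}$$

Functions act on vectors coordinatewise. This is a first-order structural causal model without concurrent effects.

We run $n$ trials, independent given $J$, and record the states of neurons $1,\dots,p$. The recording time is $T=n\ell$. The target is the rescaled weight $\theta=\sqrt N J_{12}$, whose prior variance is 1.

The **reference neuron** has input $G\sim\mathcal N(0,1)$ and state $X\sim k(\cdot\mid G)$. Let $\pi$ denote the law of $X$ and also its density. Put $\langle A,B\rangle=\mathbb E[A(X)B(X)]$, and let $\mathcal S$ be the space of functions that are centered and sub-Gaussian under $\pi$.

**Assumption 1.**

1. The function $\log k(x\mid h)$ is $C^2$ in $h$, and $|\partial_h^2\log k|\le L$.
2. The output satisfies $\varphi\in\mathcal S$, $\langle\varphi,\varphi\rangle=1$ and $\mathbb E[G\varphi(X)]\ne0$.

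Thus outputs are measured from their mean, and inputs in units of their self-consistent standard deviation. The coupling strength is contained in $k$ and need not be small. No smoothness of $\varphi$ is required. Assumption 1 is in force throughout.

Define

$$\psi(x)=\mathbb E[G\mid X=x],\qquad \kappa=\langle\varphi,\psi\rangle,\qquad I=\langle\psi,\psi\rangle,\qquad D=I-\kappa^2 .$$

The function $\psi\in\mathcal S$ is the score of $X$ for a shift in the mean input, and $I$ is the Fisher information for that shift. The inequality $D\ge0$ is the Cramér–Rao inequality for the statistic $\varphi$, so we call $D$ the **Cramér–Rao gap**. It vanishes exactly when $\psi=\kappa\varphi$.

Since $X$ does not determine $G$, we have $|\kappa|<1$. Set

$$v=\frac{\kappa^2}{1-\kappa^4},\qquad v_t=\sum_{a=0}^{t-1}\kappa^{4a+2}=v(1-\kappa^{4t}).$$

### 2.2 Direct and Confounded Dependence

Fix a nonempty set of times $\mathcal T\subseteq\{0,\dots,\ell-1\}$. Unless stated otherwise, it contains all of them. For $A,B\in\mathcal S$, define

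$$\widehat C(A,B)=\frac{\sqrt N}{n|\mathcal T|}\sum_{\text{trials}}\ \sum_{t\in\mathcal T}A(X_1(t+1))\,B(X_2(t)).$$

**Lemma 1.** *Let $\bar v\le v$ be the average of $v_{\min(t,t')}$ over $t,t'\in\mathcal T$. As $N\to\infty$ with $\ell$ fixed, uniformly in $n$,*

$$\mathbb E[\theta\,\widehat C(A,B)]=\langle A,\psi\rangle\langle B,\varphi\rangle+o(1),$$

$$\mathbb E[\widehat C(A,B)^2]=\langle A,\psi\rangle^2\big(\langle B,\varphi\rangle^2+\bar v\langle B,\psi\rangle^2\big)+\frac{N}{n|\mathcal T|}\big(\langle A,A\rangle\langle B,B\rangle+o(1)\big)+o(1).$$

*See Supplementary S2.2 for the proof.*

The synapse enters through $\langle B,\varphi\rangle$ and the hidden network through $\langle B,\psi\rangle$. A function $B$ orthogonal to $\psi$ but not to $\varphi$ therefore removes the confounding and keeps the signal. Such a function exists exactly when $D>0$.

### 2.3 Two Estimators

#### Known neuron model

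For $\alpha>0$, define

$$\boxed{\,m(\alpha)=\left(1+\alpha D+\frac{\alpha\kappa^2}{1+\alpha vI^2}\right)^{-1}}\qquad\text{and}\qquad \beta=\frac{\alpha vI\kappa}{1+\alpha vI^2}.\tag{2}$$

The estimator is

$$\hat\theta_*=\alpha\,m(\alpha)\,\widehat C(\psi,\varphi-\beta\psi).\tag{3}$$

#### Unknown neuron model

In Lemma 1, the confounding coefficient $\langle A,\psi\rangle\langle B,\psi\rangle$ is symmetric in $A$ and $B$. Antisymmetrizing removes it without any knowledge of $\psi$.

**Algorithm 1 (antisymmetric lagged covariance).** *Input:* the recorded states, bounded functions $A,B$, and a threshold.

1. For each ordered pair $i\ne j$, pool the transitions with $t\in\mathcal T$ from all trials and compute, with sample covariances,
$$W_{ij}=\sqrt N\Big[\widehat{\mathrm{Cov}}\big(A(X_i(t+1)),B(X_j(t))\big)-\widehat{\mathrm{Cov}}\big(B(X_i(t+1)),A(X_j(t))\big)\Big].$$
2. Report the edge $j\to i$ if $|W_{ij}|$ exceeds the threshold.

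Write $c_{A,B}=\langle A,\psi\rangle\langle B,\varphi\rangle-\langle B,\psi\rangle\langle A,\varphi\rangle$. This is nonzero for some pair of indicator functions if and only if $\varphi$ and $\psi$ are linearly independent, that is, if and only if $D>0$.

### 2.4 Theoretical Guarantees

Let $\mathrm{mmse}_N$ be the infimum of $\mathbb E(\hat\theta-\theta)^2$ over all functions $\hat\theta$ of the recording.

**Theorem 1 (Exact limit of synapse inference).** *Fix $\ell\ge1$ and $\alpha>0$. Let $N\to\infty$ with $2\le p=o(N)$ and $T/N\to\alpha$. Then*

$$m(\alpha)-\frac{C\alpha}{\ell}\ \le\ \liminf_N\mathrm{mmse}_N\ \le\ \limsup_N\mathrm{mmse}_N\ \le\ m(\alpha),$$

*where $C$ depends only on the neuron. The upper bound is achieved by (3), which uses only neurons 1 and 2. The lower bound also holds for estimators that know all $J_{ij}$ with $i\ne1$.*

*Thus the optimal error for long trials, $\ell\to\infty$, is $m(\alpha)$. As $\alpha\to\infty$,*

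- *if $D>0$, then $m(\alpha)\sim1/(\alpha D)$;*
- *if $D=0$, then $m(\alpha)$ decreases to $\kappa^4>0$.*

*See Supplementary S2.3–S2.5 for the proof.*

The correction of order $\alpha/\ell$ accounts for the first few transitions of each trial, which are less confounded than the rest.

The next result allows the recorded block of weights to be arbitrary, so that some synapses can be absent.

**Theorem 2 (Model-free graph recovery).** *Let $\varphi$ be bounded. Fix $p$, $\ell$, $\mathcal T$ and any $\Theta\in\mathbb R^{p\times p}$. Set $J_{ij}=\Theta_{ij}/\sqrt N$ for $i,j\le p$, and keep the other weights Gaussian. If $N\to\infty$ and $T/N\to\infty$, then*

$$W_{ij}\to c_{A,B}\,\Theta_{ij}\quad\text{in probability, for all } i\ne j.$$

*If $c_{A,B}\ne0$, Algorithm 1 with any sufficiently small positive threshold therefore recovers the directed edges between distinct recorded neurons with probability tending to one. If $T=O(N)$, no method does so for every $\Theta$, even when all $N$ neurons are recorded.*

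The set $\mathcal T$ may consist of late times only, so recovery does not rely on the start of a trial. In contracting networks, trials can be dispensed with.

**Corollary 1 (One stationary trajectory).** *Let $k(\cdot\mid h)=\mathcal N(gh,\sigma^2)$ with $g,\sigma>0$ and $2g\,\mathrm{Lip}(\varphi)<1$. Let all weights be Gaussian, and let $A,B$ be bounded and Lipschitz. With probability tending to one, the network has a unique stationary law. If $W_{12}$ is computed from one stationary trajectory of length $T$ and $T/N\to\infty$, then $W_{12}-c_{A,B}\,\theta\to0$ in probability.*

*See Supplementary S2.6 and S2.7 for the proofs.*

## 3 Linear and Binary Networks Conceal Part of Every Synapse

The table evaluates the dichotomy for four neurons. Here $\xi$ is standard Gaussian noise.

| Neuron | Parameters | Optimal error as $\alpha\to\infty$ |
|---|---|---|
| Gaussian autoregression: $X=gh+\sqrt{1-g^2}\,\xi$, $\varphi(x)=x$, $0<g<1$ | $\kappa=g$, $D=0$ | $g^4$ |
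| Kinetic Ising: $k(x\mid h)\propto e^{gxh}$, $\varphi(x)=x=\pm1$ | $\kappa=\mathbb E[G\tanh gG]$, $D=0$ | $\kappa^4$, which tends to $4/\pi^2$ as $g\to\infty$ |
| Any two-state neuron | $D=0$, since $\dim\mathcal S=1$ | $\kappa^4$ |
| Rate neuron: $X=gh+\sigma\xi$, $\varphi$ not affine | $\psi(x)\propto x$, $D>0$ | $\sim1/(\alpha D)$ |

The last row includes the network $x(t+1)=g_0J\tanh x(t)+\sigma\xi(t+1)$ for all $g_0,\sigma>0$, including its chaotic phase [4]. To put it in the form (1), choose $g>0$ with $g^2=g_0^2\,\mathbb E\tanh^2(\sqrt{g^2+\sigma^2}\,G)$ and set $\varphi=(g_0/g)\tanh$.

**Linear analysis has the floor even when it is avoidable.** By Lemma 1, the best multiple of the lagged output covariance $\widehat C(\varphi,\varphi)$ has limiting error at least $\kappa^2\bar v/(1+\kappa^2\bar v)$. For long trials this tends to $\kappa^4$, whatever the neuron. When $D>0$, a nonlinear statistic removes this error entirely.

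**What is recorded matters more than how many cells are recorded.** Take $X=gh+\sigma\xi$ and $\varphi=\operatorname{sign}$, and put $r=g^2/(g^2+\sigma^2)$. Recording the potentials $X$ gives $D=(1-2/\pi)r>0$. Recording only the spikes $\operatorname{sign}X$ of the same network gives a two-state neuron with floor $(2r/\pi)^2$. Two voltage traces can therefore determine a synapse that $o(N)$ spike trains of the same duration cannot.

## Discussion

The robustness to hidden neurons sought in [1] is attainable in these networks, but first-order dynamics and the absence of concurrent effects do not provide it. It requires a positive Cramér–Rao gap and a statistic that exploits the gap. Hiding all but two neurons then costs only a constant factor in recording time.

The results have several limits. The neurons are identical and have no memory of their own, and the hidden weights are independent and Gaussian. The exact formula takes $N\to\infty$ before $\ell\to\infty$. For a single stationary trajectory we prove only consistency, and only in the contracting regime. The floor concerns recording times proportional to $N$, and we make no claim about much longer recordings. Neurons with memory and recordings of a positive fraction of the network remain open.

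# Supplementary Material

## S1 Connectivity Inference with Hidden Neurons: A Review

For fully observed asymmetric kinetic Ising networks, Mézard and Sakellariou [5] related the weights to lagged correlations. Dunn and Battistin [2] estimated, by a mean-field approximation, the error of that reconstruction under subsampling. Brinkman et al. [3] showed that hidden paths distort effective interactions at leading order when weights scale as $N^{-1/2}$. The two-site cavity calculation of Clark, Abbott and Litwin-Kumar [6] splits cross-covariances into direct, mediated and common-input terms. Lemma 1 is a rigorous counterpart of these calculations for the model (1) and general test functions.

Nykamp [7] used a single-neuron model and a weak-coupling expansion to distinguish direct connections from common input. That is the closest precedent for our estimators. Using the non-Gaussian part of a regressor against a Gaussian confounder is also familiar in econometrics [8].

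Rigorous recovery results with hidden variables include linear systems with few latent components [9, 10] and linear diffusion networks with bounded row sums [11]. These do not cover (1) with $p=o(N)$. To our knowledge, the optimal error (2), the lower bound over all estimators and the criterion $D>0$ are new.

Our proofs use Gaussian conditioning [12, 13], the two-copy argument for random projections [14] and the van Trees argument [15].

## S2 Theoretical Guarantees

For vectors of length $N$, write $(u,u')=N^{-1}\sum_iu_iu_i'$ and $\|u\|^2=(u,u)$. The Euclidean norm is $|u|$. Matrix norms are operator norms unless marked $F$ for Frobenius. We write $Y=O_*(a_N)$ if $Y/a_N$ is bounded in every $L^q$ with $q<\infty$. Unless stated otherwise, constants may depend on $\ell$, the neuron and the test functions.

We use standard Gaussian and sub-Gaussian concentration inequalities [16]. In particular, $\|J\|=O_*(1)$ and $\mathbb P(\|J\|>3)\le Ce^{-cN}$.

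### S2.1 Preliminaries

Let $s(x\mid h)=\partial_h\log k(x\mid h)$, and let $\mathbb P_h$ be the law $k(\cdot\mid h)$. By Assumption 1,

$$\big|\log k(x\mid h+d)-\log k(x\mid h)-d\,s(x\mid h)\big|\le Ld^2/2 .$$

Hence $\mathbb E_he^{ds}\le e^{Ld^2/2}$, so the score is centered and sub-Gaussian, with variance at most $L$. It follows that

$$\mathrm{KL}(\mathbb P_h\,\|\,\mathbb P_{h'})\le L(h-h')^2/2.\tag{S1}$$

The same bounds give $\mathbb E_{h'}[(d\mathbb P_h/d\mathbb P_{h'})^2]\le e^{3L(h-h')^2}$. Applying Cauchy–Schwarz and averaging over $|h'|\le1$ yields $\mathbb P_h(E)^2\le Ce^{Ch^2}\pi(E)$ for every event $E$. Thus, for $A\in\mathcal S$,

$$\mathbb P_h\big(|A(X)|>C|h|+r\big)\le Ce^{-cr^2}\qquad(r\ge0).\tag{S2}$$

Induction on $t$ now shows that $\|H(t)\|$ and $\|A(X(t))\|$ are $O_*(1)$. Gaussian integration by parts also gives

$$\mathbb E[s(X\mid G)\mid X]=\psi(X).\tag{S3}$$

**Gaussian conditioning.** Consider two trials with the same $J$. A *step* is one time point of one trial, with its vectors $H$ and $X$. Reveal the steps in any order that respects time within each trial.

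Let the columns of $U$ be the output vectors to which $J$ has already been applied. Put $V=JU$ and $\Gamma=U^\top U/N$, and let $\Pi$ be the projection onto the column span of $U$. Each column of $U$ depends only on earlier products with $J$ and on independent noise. Therefore, conditionally on the revealed steps,

$$J=VU^++\tilde J\,\Pi^\perp,\tag{S4}$$

where $U^+$ is the pseudoinverse and $\tilde J$ is a copy of $J$ independent of those steps [12, 13]. When $\Gamma$ is invertible, $U^+=\Gamma^{-1}U^\top/N$.

The next input $J\Phi$ thus has conditionally independent Gaussian coordinates, with mean vector $\mu=VU^+\Phi=J\Pi\Phi$ and common standard deviation $\varsigma=\|\Pi^\perp\Phi\|$. At time 0 we take $\mu=0$ and $\varsigma=1$.

An *observable* of a step is its vector $H$ or a vector $A(X)$ with $A\in\mathcal S$.

**Lemma S1.** *Let $u,u'$ be observables. Put $\gamma=0$ if they belong to different steps, and otherwise let $\gamma$ be the corresponding covariance in the reference neuron. Then*

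$$\mathbb P\big(|(u,u')-\gamma|>\varepsilon\big)\le Ce^{-cN\varepsilon^2}\qquad(0<\varepsilon\le1).$$

*Moreover, $(u,u')-\gamma$, $\|\Pi\Phi\|$ and $\|\mu\|$ are $O_*(N^{-1/2})$, and each coordinate of an observable is $O_*(1)$.*

*Proof.* We use induction over steps, for a finite list of observables that includes $H$ and $\Phi$. Suppose that all earlier inner products are within a small $\delta$ of their limits. Then $\|\mu\|+|\varsigma-1|\le C\delta$.

The conditional mean of a new coordinate $u_i$ is a smooth function of $(\mu_i,\varsigma)$, because it is a Gaussian convolution. It vanishes at $(0,1)$ and grows at most linearly by (S2). Its absolute value is therefore at most $C(|\mu_i|+\delta)$. Likewise, the conditional mean of a product $u_iu_i'$ of two new coordinates is within $C(|\mu_i|+\mu_i^2+\delta)$ of $\gamma$. So every new inner product has conditional mean within $C\delta$ of its limit.

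To control fluctuations, split $u_i$ into its value clipped to $[-C|\mu_i|,C|\mu_i|]$ and a remainder. The clipped vector has norm at most $C\delta$. By (S2), the remainders are conditionally independent over $i$ and uniformly sub-Gaussian. The Hoeffding and Bernstein inequalities show that each new inner product is within $C\delta$ of its limit, except with probability $Ce^{-cN\delta^2}$. Taking $\delta=\varepsilon/C$ completes the induction.

Integrating the tail bound gives the moment bounds for inner products. Deviations larger than 1 contribute negligibly, since they have exponentially small probability and all norms are $O_*(1)$. The same argument, on and off the event $\Gamma\succeq\mathrm{Id}/2$, bounds $\|\Pi\Phi\|$ and hence $\|\mu\|$. Finally, $|\mu_i|\le\sqrt N\|\mu\|=O_*(1)$, and (S2) bounds the coordinates. ∎

### S2.2 Proof of Lemma 1

Use primes for the second trial, and abbreviate $A(t)=A(X(t))$. Define the overlap $R^A(t,t')=(A(t),A'(t'))$.

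**A recursion for overlaps.** Let $\mathcal F$ contain the two trials up to times $t$ and $t'$. By (S4), the pairs $(H_i(t+1),H_i'(t'+1))$ are independent Gaussian vectors given $\mathcal F$, with means $(\mu_i,\mu_i')$ and a common covariance $\Sigma$. Lemma S1 gives

$$\Sigma-\mathrm{Id}=O_*(N^{-1/2}),\qquad \Sigma_{12}=R^\varphi(t,t')+O_*(N^{-1}).$$

Let $f(\mu_i,\mu_i',\Sigma)$ be the conditional mean of $A_i(t+1)A_i'(t'+1)$. This function is smooth near $(0,0,\mathrm{Id})$. When $\Sigma_{12}=0$, it is a product of two factors that both vanish at that point. Its only possibly nonzero first derivative there is

$$\partial f/\partial\Sigma_{12}=(\mathbb E[GA(X)])^2=\langle A,\psi\rangle^2 .$$

Taylor's theorem near this point, and the growth bound from (S2) elsewhere, give

$$\big|f-\langle A,\psi\rangle^2\Sigma_{12}\big|\le C\big(\mu_i^2+\mu_i'^2+\|\Sigma-\mathrm{Id}\|^2\big).$$

Averaging over $i$, we obtain

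$$R^A(t+1,t'+1)=\langle A,\psi\rangle^2R^\varphi(t,t')+\Delta^A+O_*(N^{-1}),\tag{S5}$$

where $\Delta^A$ is the left side minus its conditional mean.

By conditional independence and exchangeability,

$$N\,\mathbb E[\Delta^A\Delta^B]=\mathbb E\,\mathrm{Cov}(A_1A_1',B_1B_1'\mid\mathcal F)\to\langle A,B\rangle^2 .$$

The limit holds because $\mathbb E\mu_1^2=\mathbb E\|\mu\|^2\to0$, the same is true of $\mu_1'$, $\Sigma\to\mathrm{Id}$, and all moments are bounded.

If $\min(t,t')=0$, one of the two state vectors has independent $\pi$-distributed coordinates and is independent of the other. In that case $N\,\mathbb E[R^AR^B]\to\langle A,B\rangle^2$ directly. Induction in (S5), first with $B=\varphi$ and then for general $B$, gives

$$N\,\mathbb E[R^\varphi(t,t')R^B(t,t')]\to\langle B,\varphi\rangle^2+v_{\min(t,t')}\langle B,\psi\rangle^2.\tag{S6}$$

Taking expectations in (S5), starting from $\mathbb ER^A(0,0)=0$, also gives

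$$\mathbb E\big[\mathbb E[A_1(t)\mid J]^2\big]=\mathbb ER^A(t,t)=O(N^{-1}).\tag{S7}$$

**Terms from different trials.** Put $a_i=A_i(t+1)A_i'(t'+1)$ and $b_i=B_i(t)B_i'(t')$. By exchangeability,

$$(N-1)\,\mathbb E[a_1b_2]=N\,\mathbb E[R^A(t+1,t'+1)R^B(t,t')]-\mathbb E[a_1b_1].$$

The last expectation equals $\mathbb E[f(\mu_1,\mu_1',\Sigma)b_1]$ and tends to zero. By (S5) and (S6),

$$N\,\mathbb E[a_1b_2]\to\langle A,\psi\rangle^2\big(\langle B,\varphi\rangle^2+v_{\min(t,t')}\langle B,\psi\rangle^2\big).$$

**Terms from one trial.** Exchangeability and Lemma S1 give

$$\mathbb E[A_1(t+1)A_1(t'+1)B_2(t)B_2(t')]=\mathbb E\big[(A(t+1),A(t'+1))\,(B(t),B(t'))\big]+O(N^{-1}).$$

This tends to $\mathbf 1_{t=t'}\langle A,A\rangle\langle B,B\rangle$. Summing both kinds of terms proves the second formula of the lemma. The factor $1-1/n$ on the terms from different trials is absorbed in the error $o(N/n)$.

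**Correlation with the weight.** Exchangeability also gives

$$N\,\mathbb E[J_{12}A_1(t+1)B_2(t)]=\mathbb E\,(A(t+1),JB(t))+o(1).$$

Condition on the trial and use (S4) to replace $J$ by $VU^+$. When $\Gamma$ is invertible, the resulting variable is

$$\sum_{r,r'}(A(t+1),H(r+1))\,(\Gamma^{-1})_{rr'}\,(\Phi(r'),B(t)).$$

By Lemma S1 it tends in probability to $\langle A,\psi\rangle\langle B,\varphi\rangle$. It is always bounded by $\|J\|\,\|A(t+1)\|\,\|B(t)\|=O_*(1)$, so its expectation has the same limit. ∎

### S2.3 A Change of Hidden Weights That Imitates a Synapse

For the lower bound, we will change $J_{12}$ and compensate by changing the weights from hidden neurons to neuron 1. The compensation must read the present input of neuron 2 from the present outputs of the hidden network. The following matrix achieves this. Define

$$P_0=J,\qquad P_a=J^{a+1}(J^\top)^a-J^a(J^\top)^{a-1}\quad(a\ge1),\qquad M(J)=\sum_{a=0}^{\ell-1}\kappa^{2a+1}P_a .$$

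Write $Y\approx Y'$ if, for every $\varepsilon>0$, the distance between them exceeds $\varepsilon$ with probability at most $C_\varepsilon e^{-c_\varepsilon N}$. For vectors, distance is measured by $\|\cdot\|$.

**Lemma S2.** *With $M=M(J)$, we have $N^{-1}\mathbb E\operatorname{tr}(M^\top M)\to v_\ell$. For $0\le r,t<\ell$,*

$$(\Phi(t),M\Phi(r))\approx v_t\,\mathbf 1_{t=r+1}.$$

*Proof.* We use the standard consequence of Wick's formula that the expected normalized trace of a word in $J$ and $J^\top$ converges to the number of noncrossing pairings matching each $J$ with a $J^\top$ (see [17]).

Consider the word $J^a(J^\top)^{a+1}J^{b+1}(J^\top)^b$. Such a pairing is determined by the number of pairs joining the first two blocks. This number ranges from $\max(0,a-b)$ to $a$, so the limit is $\min(a,b)+1$. The differences $P_a$ are therefore asymptotically orthonormal for the normalized trace, which proves the first claim.

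For the second claim, condition on the whole trial in (S4). The columns of $U$ are then $\Phi(0),\dots,\Phi(\ell-1)$. For vectors $u,u'$ of bounded norm that are independent of $\tilde J$,

$$\big((\tilde J^\top)^au,(\tilde J^\top)^bu'\big)\approx\mathbf 1_{a=b}\,(u,u').\tag{S8}$$

Indeed, by orthogonal invariance, $\mathbb E[\tilde J^a(\tilde J^\top)^b]$ is a multiple of the identity. The multiple tends to $\mathbf 1_{a=b}$ by the pairing formula. The left side of (S8) is $C$-Lipschitz in Frobenius norm on $\{\|\tilde J\|\le3\}$, so Gaussian concentration applies to a Lipschitz extension of it.

By (S4),

$$J^\top u=U\Gamma^{-1}V^\top u/N+\Pi^\perp\tilde J^\top u .$$

Set $\Phi(-1)=0$. Lemma S1 and (S8) give

$$J^\top\Phi(t)\approx\kappa\Phi(t-1)+\tilde J^\top\Phi(t),\qquad J^\top(\tilde J^\top)^a\Phi(t)\approx(\tilde J^\top)^{a+1}\Phi(t)\quad(a\ge1).$$

By induction,

$$(J^\top)^a\Phi(t)\approx\sum_{j=0}^{\min(a,t)}\kappa^j(\tilde J^\top)^{a-j}\Phi(t-j).$$

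Another application of (S8) and Lemma S1 yields

$$\big((J^\top)^{a+1}\Phi(t),(J^\top)^a\Phi(r)\big)\approx\mathbf 1_{t=r+1}\sum_{j=0}^{\min(a,r)}\kappa^{2j+1}.$$

Thus $(\Phi(t),P_a\Phi(r))\approx\kappa^{2a+1}\mathbf 1_{t=r+1}\mathbf 1_{a<t}$. Multiply by $\kappa^{2a+1}$ and sum over $a$. ∎

### S2.4 The Information in One Trial

Let $N'=N-p$. Let $K$ be the block of $J$ between hidden neurons, multiplied by $\sqrt{N/N'}$, so that its entries have variance $1/N'$. From now on $M=M(K)$.

Let $\rho\in\mathbb R^{N'}$ be the hidden part of row 2 of $J$. Padding hidden vectors with zeros, define

$$w=e_2-\frac\beta vM\rho,\qquad z(t)=(M\rho)^\top\Phi(t),\qquad \beta_t=\frac{\beta v_t}{v}.$$

The vector $w$ does not depend on row 1. When row 1 moves in direction $w$, the derivative of the log-density of all the states of a trial is

$$S=\sum_{t=0}^{\ell-1}s\big(X_1(t+1)\mid H_1(t+1)\big)\Big(\varphi(X_2(t))-\frac\beta vz(t)\Big).$$

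Let $\mathcal G$ be generated by $J$ and the recorded states of the trial, and put $\bar S=\mathbb E[S\mid\mathcal G]$.

**Lemma S3.** *If $p=o(N)$, then*

$$\mathbb E\bar S^2\to I\sum_{t=0}^{\ell-1}\langle\varphi-\beta_t\psi,\varphi-\beta_t\psi\rangle .$$

*Proof.* **Step 1: moments.** Condition on the trial and on all rows of $J$ except row 2. Then $z(t)$ is the product of row 2 with a known vector $u$ satisfying $\|u\|=O_*(1)$.

By (S4), $z(t)$ is conditionally Gaussian with variance at most $\|u\|^2$. On $\{\Gamma\succeq\mathrm{Id}/2\}$, its conditional mean has absolute value at most $C\|u\|\sum_r|H_2(r)|$. On the exponentially unlikely complement, $|z(t)|\le\sqrt N\|J\|\,\|u\|$. Lemma S1 therefore gives $z(t)=O_*(1)$. It follows that $S$ and $\bar S$ are $O_*(1)$.

**Step 2: a change of measure.** Integrate out $H(0)$, so that $X(0)$ has independent $\pi$-distributed coordinates. Let $\mathbb Q$ be the law under which neurons 1 and 2 ignore their inputs and draw independent states from $\pi$ at all times. Everything else is unchanged, and we still define $H(t+1)=J\Phi(t)$.

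Let $y$ collect the states of these two neurons, and let $\eta=(H_i(t))_{i\le2,\,1\le t\le\ell}$. The original law $\mathbb P$ satisfies

$$\frac{d\mathbb P}{d\mathbb Q}=\Lambda(y,\eta)=\prod_{i=1}^2\prod_{t=1}^\ell\frac{k(X_i(t)\mid H_i(t))}{\pi(X_i(t))}.$$

Under $\mathbb Q$, rows 1 and 2 are independent of the other rows and all the states. Neurons $3,\dots,N$ remain exchangeable, and the bounds $\|H(t)\|,\|\Phi(t)\|=O_*(1)$ still hold.

**Step 3: the recording leaves the hidden trajectory typical.** Let $\omega$ denote the hidden states. Let $\mathbb P_K^\circ$ be the law of the states in a trial of the autonomous network with matrix $K$.

Given $(J,y)$, compare the $\mathbb Q$-law of neurons $3,\dots,N$ with the following product law. The hidden neurons follow $\mathbb P_K^\circ$, while neurons $3,\dots,p$ start from $\pi$ and then receive zero input. By the chain rule and (S1), the expected divergence is at most

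$$\frac L2\sum_{t<\ell}\mathbb E_{\mathbb Q}\Big[\sum_{i=3}^pH_i(t+1)^2+\big|H_{\rm hid}(t+1)-K\Phi_{\rm hid}(t)\big|^2\Big].$$

The second term in brackets is at most

$$C\|J\|^2\Big(\sum_{i\le p}\Phi_i(t)^2+\frac{p^2}{N^2}|\Phi(t)|^2\Big).$$

Exchangeability shows that the whole expression is $O(p)$. Applying the chain rule again, with the recorded states first, gives

$$\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q(\omega\in\cdot\mid\mathcal G)\,\big\|\,\mathbb P_K^\circ\big)\le Cp.\tag{S9}$$

Under $\mathbb Q$, draw two conditionally independent copies $\omega,\omega'$ given $\mathcal G$. Let $\mathbb P^\circ$ be the joint law of $K$ and two autonomous trials. By (S9) and convexity, the law of $(K,\omega,\omega')$ has divergence at most $2Cp$ from $\mathbb P^\circ$. For any event $E$ concerning these variables, the entropy inequality gives

$$\mathbb Q(E)\le\frac{2Cp+\log2}{\log(1/\mathbb P^\circ(E))}.$$

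Since $p=o(N)$, events that are exponentially unlikely under $\mathbb P^\circ$ have vanishing $\mathbb Q$-probability. Lemmas S1 and S2 now imply, with inner products taken over the hidden neurons,

$$(\Phi(t),\Phi(r))\to\mathbf 1_{t=r},\qquad(\Phi(t),M\Phi(r))\to v_t\mathbf 1_{t=r+1},\qquad(\Phi(t),\Phi'(r))\to0\tag{S10}$$

in $\mathbb Q$-probability. Bounded moments upgrade this to convergence in $L^2$.

Let $Q_t=\mathbb E_{\mathbb Q}[\Phi_{\rm hid}(t)\Phi_{\rm hid}(t)^\top/N'\mid\mathcal G]$. Then $\mathbb E_{\mathbb Q}\|Q_t\|_F^2=\mathbb E_{\mathbb Q}(\Phi(t),\Phi'(t))^2\to0$. For any fixed polynomial $R$ in $K$ and $K^\top$, it follows that

$$\mathbb E_{\mathbb Q}\big[(\Phi(t),R\Phi'(r))^2\mid\mathcal G\big]=\operatorname{tr}(Q_tRQ_rR^\top)\le\|R\|^2\|Q_t\|_F\|Q_r\|_F\to0\tag{S11}$$

in probability.

**Step 4: the two inputs are conditionally Gaussian.** Put $\tilde z(t)=z(t)-v_tH_2(t)$ for $t\ge1$, and $\tilde z(0)=z(0)$. Define $\eta'$ and $\tilde z'$ from the second copy.

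Condition on everything except rows 1 and 2. Then $(\eta,\eta',\tilde z(t),\tilde z'(t))$ is a centered Gaussian vector. The recorded neurons contribute $O(p/N)$ in $L^1$ to its covariances. By (S10) and (S11), in probability:

- the covariance matrix of $(\eta,\eta')$ tends to the identity;
- the covariances of $\tilde z(t)$ and $\tilde z'(t)$ with $(\eta,\eta')$, and with each other, tend to zero.

The variances of $\tilde z(t)$ and $\tilde z'(t)$ are $O_*(1)$. Thus the conditional law of $(\eta,\eta')$ tends to the standard Gaussian law in total variation. If we also condition on $(\eta,\eta')$, Gaussian regression shows that the mean of $\tilde z(t)\tilde z'(t)$ tends to zero in $L^1$.

Let $f(y,\eta)$ be bounded and measurable, and let $\bar f(y)$ be its average over a standard Gaussian $\eta$. Then

$$\mathbb E_{\mathbb Q}[f\mid\mathcal G]-\bar f(y)\to0,\qquad\mathbb E_{\mathbb Q}[f\,\tilde z(t)\mid\mathcal G]\to0\qquad\text{in }L^2(\mathbb Q).\tag{S12}$$

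Indeed, the two squared norms equal

$$\mathbb E_{\mathbb Q}\big[(f(y,\eta)-\bar f(y))(f(y,\eta')-\bar f(y))\big]\quad\text{and}\quad\mathbb E_{\mathbb Q}\big[f(y,\eta)f(y,\eta')\tilde z(t)\tilde z'(t)\big],$$

and both tend to zero by the preceding paragraph.

**Step 5: return to $\mathbb P$.** In terms of $\tilde z$, and recalling that $\beta_0=0$,

$$S=\sum_{t<\ell}s\big(X_1(t+1)\mid H_1(t+1)\big)\Big(\varphi(X_2(t))-\beta_tH_2(t)-\frac\beta v\tilde z(t)\Big).$$

Let $\chi_b(y,\eta)$ be the indicator that $\Lambda$, $|\eta|$, and the absolute values of the scores and outputs in this sum are all at most $b$. Then (S12) applies to $\Lambda\chi_b$ and to each term of $\Lambda\chi_bS$.

The Gaussian average of $\Lambda(y,\cdot)$ equals 1 for every $y$. By (S12) and monotone convergence,

$$\lim_{b\to\infty}\lim_{N\to\infty}\mathbb P(\chi_b=1)=\lim_{b\to\infty}\lim_{N\to\infty}\mathbb E_{\mathbb Q}[\Lambda\chi_b]=1.$$

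Step 1 and Cauchy–Schwarz then show that $\mathbb E_{\mathbb Q}[\Lambda(1+|S|)(1-\chi_b)]$ vanishes in the same double limit. We may therefore remove the cutoff.

Under the standard Gaussian law tilted by $\Lambda(y,\cdot)$, the inputs are independent, and each has the posterior law of $G$ given the corresponding state. Using (S3), we conclude that, in $L^1(\mathbb Q)$,

$$\mathbb E_{\mathbb Q}[\Lambda\mid\mathcal G]\to1,\qquad\mathbb E_{\mathbb Q}[\Lambda S\mid\mathcal G]-S_*\to0,$$

where

$$S_*=\sum_{t<\ell}\psi(X_1(t+1))\,(\varphi-\beta_t\psi)(X_2(t)).$$

The first limit says that the total variation distance between $\mathbb P$ and $\mathbb Q$ on $\mathcal G$ tends to zero. Since $\bar S=\mathbb E_{\mathbb Q}[\Lambda S\mid\mathcal G]/\mathbb E_{\mathbb Q}[\Lambda\mid\mathcal G]$, the $\mathbb P$-law of $\bar S$ converges to the $\mathbb Q$-law of $S_*$. Second moments converge by Step 1. The summands of $S_*$ are orthogonal under $\mathbb Q$, which gives the stated limit. ∎

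### S2.5 Proof of Theorem 1

Write $m=m(\alpha)$ and $B=\varphi-\beta\psi$. The definitions (2) give

$$\alpha I\langle B,\varphi\rangle=\frac1m-1,\qquad\alpha I\langle B,\psi\rangle=\frac\beta v,\qquad\text{and hence}\qquad 1+\frac{\beta^2}v+\alpha I\langle B,B\rangle=\frac1m.\tag{S13}$$

**Upper bound.** By Lemma 1, the inequality $\bar v\le v$, and (S13),

$$\begin{aligned}\limsup_N\mathbb E(\hat\theta_*-\theta)^2&\le\big(1-\alpha mI\langle B,\varphi\rangle\big)^2+v\big(\alpha mI\langle B,\psi\rangle\big)^2+\alpha m^2I\langle B,B\rangle\\&=m^2\Big(1+\frac{\beta^2}v+\alpha I\langle B,B\rangle\Big)=m .\end{aligned}$$

**Lower bound.** Let $\hat\theta$ be a function of the recording and of rows $2,\dots,N$ of $J$. By truncation we may assume that it is bounded. Let $a\sim\mathcal N(0,\mathrm{Id}/N)$ be row 1, and let $S_1,\dots,S_n$ be the copies of $S$ in the $n$ trials.

Hold the other rows and all states fixed, and integrate by parts in $a$ along $w$. Neither $w$ nor $\hat\theta$ then depends on $a$, and the derivative of $\theta$ is $\sqrt Nw_2=\sqrt N$. Therefore

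$$\mathbb E\Big[(\hat\theta-\theta)\Big(-Na^\top w+\sum_{j=1}^nS_j\Big)\Big]=\sqrt N .$$

The error $\hat\theta-\theta$ is a function of $J$ and the recording, and the trials are independent given $J$. We may thus replace each $S_j$ by $\bar S_j$. Given $J$, these variables are independent and centered. Cauchy–Schwarz gives

$$\mathbb E(\hat\theta-\theta)^2\ge\Big(\mathbb E|w|^2+\frac nN\mathbb E\bar S^2\Big)^{-1}.$$

Since $\rho$ is independent of $K$, Lemma S2 gives

$$\mathbb E|w|^2\to1+\frac{\beta^2v_\ell}{v^2}\le1+\frac{\beta^2}v.$$

We also have $|\beta|\le|\kappa|/I$ and $|\beta-\beta_t|=|\beta|\kappa^{4t}$. By Lemma S3, $\lim_N\mathbb E\bar S^2\le\ell I\langle B,B\rangle+C$, with $C$ independent of $\ell$ and $\alpha$. As $n/N\to\alpha/\ell$, (S13) yields

$$\liminf_N\mathrm{mmse}_N\ge\Big(\frac1m+\frac{C\alpha}\ell\Big)^{-1}\ge m-\frac{C\alpha}\ell .$$

**The two regimes.** The term $\alpha\kappa^2/(1+\alpha vI^2)$ in (2) increases to $\kappa^2/(vI^2)$. If $D>0$, this gives $m\sim1/(\alpha D)$. If $D=0$, then $I=\kappa^2$, and $1/m$ increases to $1+1/(v\kappa^2)=\kappa^{-4}$. ∎

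### S2.6 Proof of Theorem 2

Take $(i,j)=(1,2)$. Neither $W_{12}$ nor $c_{A,B}$ changes when constants are added to $A$ and $B$, so we may assume $A,B\in\mathcal S$. Both quantities are alternating bilinear forms in $(A,B)$. After subtracting a multiple of $A$ from $B$, or exchanging the two, we may also assume $\langle B,\psi\rangle=0$.

Let $\overline W(J)$ be $W_{12}$ with each empirical average replaced by its expectation given $J$. The trials are independent given $J$ and the summands are bounded, so

$$\mathbb E\big[\,|W_{12}-\overline W(J)|\ \big|\ J\big]\le C\sqrt{N/n}\to0$$

uniformly in $J$.

First suppose that all weights are Gaussian. When $n/N\to\infty$, Lemma 1 gives $\widehat C(A,B)-c_{A,B}\theta\to0$ and $\widehat C(B,A)\to0$ in $L^2$. By Jensen's inequality, the same holds for their expectations given $J$. By (S7), the products of means in $\overline W$ contribute $O(N^{-1/2})$ in $L^1$. Hence

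$$\mathbb E\big|\overline W(J)-c_{A,B}\theta\big|\to0.\tag{S14}$$

Now let $e_N(\Theta)$ be the expectation in (S14) when the recorded block is fixed at $\Theta/\sqrt N$. By (S14), the Gaussian integral of $e_N$ tends to zero.

Since $\varphi$ is bounded, (S1) shows that changing $\Theta$ by $\delta$ in norm changes the law of a trial by at most $C\delta^2/N$ in divergence, whatever the other weights. By Pinsker's inequality, the change in total variation is at most $C\delta/\sqrt N$. Thus $\overline W$ and $e_N$ are Lipschitz in $\Theta$, uniformly in $N$. Nonnegative, uniformly Lipschitz functions whose Gaussian integrals tend to zero converge to zero at every point. This proves the stated convergence.

For the last assertion, take two matrices $\Theta$ that differ by one edge. The same divergence bound shows that the laws of $n$ complete trials have divergence $O(n/N)$. This is bounded when $T=O(N)$, so no test separates the two laws with vanishing error. ∎

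### S2.7 Proof of Corollary 1

Choose $\lambda$ with $2g\,\mathrm{Lip}(\varphi)<\lambda<1$. The permutation-invariant event $\{g\,\mathrm{Lip}(\varphi)\|J\|\le\lambda\}$ has probability tending to one, and we work on it throughout.

The update $x\mapsto gJ\varphi(x)+\sigma\xi$ is then a contraction, so there is a unique stationary solution $X^\infty$. Driving it and a trial $X$ with the same noise after time 0 gives

$$\mathbb E\big[\,|X^\infty(t)-X(t)|^2\ \big|\ J\big]\le C\lambda^{2t}N .$$

At each time, both state vectors are $C$-Lipschitz functions of their Gaussian noise, with $C$ independent of $t$ and $N$. By the Gaussian Poincaré inequality, their images under $A$ and $B$ have conditional covariance matrices of operator norm at most $C$.

For any random vectors, $\|\mathrm{Cov}(u,u')\|_F^2\le\|\mathrm{Cov}(u)\|\,\mathbb E|u'|^2$. The lagged cross-covariance matrices of the two processes at time $t$ therefore differ by at most $C\lambda^t\sqrt N$ in Frobenius norm. By exchangeability, their $(1,2)$ entries differ by at most $C\lambda^t/\sqrt N$ in $L^2$.

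Apply (S14), which did not use boundedness of $\varphi$, with $\mathcal T=\{t\}$. Letting $N\to\infty$ and then $t\to\infty$ shows that the stationary population value of $W_{12}$ differs from $c_{A,B}\theta$ by a term tending to zero in probability.

It remains to bound the sampling error. Resampling all noise before time $t-r$ changes $X^\infty(t)$ and $X^\infty(t+1)$ by at most $C\lambda^r\sqrt N$ in Euclidean $L^2$ norm. By exchangeability, it changes coordinates 1 and 2 by at most $C\lambda^r$. The bounded Lipschitz summands in $W_{12}$ thus have conditional autocovariances that are summable in expectation, uniformly in $N$. The sampling error is $O(\sqrt{N/T})$ in probability, which tends to zero. ∎
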